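# A sharp threshold for the completeness of copositivity cuts from graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze, Frommlet and Locatelli tighten semidefinite relaxations by copositive matrices obtained from graphs with known clique number. We ask whether graphs can supply every copositivity cut, once nonnegative linear substitutions are allowed. For the original cuts the answer is no, already in order five. For vertex-weighted graphs we show that the answer depends on the diagonal entry τ of the Motzkin–Straus matrix, and that it changes at τ* = 2.0198…. If τ < τ*, all cuts together fail to generate the copositive cone in large order. If τ > τ*, every strictly copositive matrix is a single cut plus a positive-definite matrix. Unweighted graphs suffice if τ > τ* + 1.

**Keywords:** Copositive Programming, Cutting Planes, Motzkin–Straus Theorem, Least Eigenvalue.

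## 1 Introduction

Let $\mathcal H$ be a graph with clique number $\omega(\mathcal H)$ and complement $\mathcal G$. By the Motzkin–Straus theorem [14], the matrix
$$I+A_{\mathcal G}-\frac1{\omega(\mathcal H)}E \tag{1}$$
is copositive. Bomze, Frommlet and Locatelli [5] describe a cutting-plane scheme for general copositive programs, and use the matrices (1) to strengthen the bound θ′ on the clique number. For that problem the family is trivially rich enough, because the instance supplies an exact cut for itself. For a general program it is not clear whether good cuts of this kind exist at all.

We study this question for graphs of unrestricted order, transported to the variables of the program by arbitrary nonnegative linear maps. We also allow vertex weights, and replace $I$ in (1) by $\tau I$. Put
$$\tau^*=\rho^{1/2}+\rho^{-1/2}=2.0198\ldots,\qquad\text{where }\rho\text{ is the real root of }\rho^3=\rho+1 .$$

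Section 2 defines the cuts and Section 3 discusses earlier work. In Section 4 we prove that the cuts are incomplete for $0<\tau<\tau^*$. In Section 5 we prove that they are complete for $\tau>\tau^*$. In that range, one cut closes the gap of any feasible copositive program with strictly feasible dual, to any prescribed accuracy. For $\tau>\tau^*+1$ no weights are needed. Section 6 returns to the matrices (1) and shows that they fail in the first possible order, five. The case $\tau=\tau^*$ is not decided here.

We write $\mathcal C^n$, $\mathcal P^n$ and $\mathcal N^n$ for the cones of copositive, positive-semidefinite (psd) and entrywise nonnegative symmetric matrices of order $n$. The dual of $\mathcal C^n$ under $A\bullet B=\operatorname{trace}(AB)$ is the cone of completely positive matrices. The interior of $\mathcal C^n$ consists of the strictly copositive matrices. Further, $\mathbf 1$ is the all-ones vector, $E=\mathbf 1\mathbf 1^\top$, $\mathbf 1_U$ is the indicator vector of $U$, and $x(U)=\mathbf 1_U^\top x$. Graphs are finite and simple, $A_{\mathcal G}$ is the adjacency matrix, and $\alpha(\mathcal G)$ is the stability number. We work throughout with the complement $\mathcal G$ rather than with $\mathcal H$.

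## 2 Copositivity cuts from graphs

Fix $\tau>0$. For a graph $\mathcal G$ with vertex set $V$ and a positive vector $d\in\mathbb R^V$, let
$$B_{\mathcal G}=\tau I+A_{\mathcal G},\qquad \kappa=\max\{2d^\top x-x^\top B_{\mathcal G}x:\ x\ge0\},\qquad C=B_{\mathcal G}-\frac1\kappa dd^\top . \tag{2}$$
Maximizing along a ray gives $(d^\top x)^2\le\kappa\,x^\top B_{\mathcal G}x$ for $x\ge0$, so $C$ is copositive. For $\tau=1$, the number $\kappa$ is the weighted clique number of $\mathcal H$ with weights $d_v^2$. If also $d=\mathbf 1$, then $C$ is the matrix (1).

A *τ-cut* of order $n$ is a matrix $P^\top CP$, where $P$ is any nonnegative $V\times n$ matrix. It is *unweighted* if $d=\mathbf 1$. Unweighted 1-cuts will be called *clique cuts*. The choice of $P$ covers padding with zeros as in [5], diagonal scaling, and identification of vertices. Positive multiples of τ-cuts are τ-cuts.

Let $\mathcal T^n_\tau\subseteq\mathcal C^n$ be the closed convex cone generated by $\mathcal P^n+\mathcal N^n$ and all τ-cuts of order $n$. Its dual is what remains of $\mathcal P^n\cap\mathcal N^n$ after all these cuts have been imposed. We call the τ-cuts *complete* if $\mathcal T^n_\tau=\mathcal C^n$ for all $n$.

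## 3 Comparison with earlier work

For $n\le4$ we have $\mathcal C^n=\mathcal P^n+\mathcal N^n$ [7], and no cuts are needed. The 5-cycle gives the Horn matrix, whose scalings serve as cuts in [6]. Separation procedures for order five and for special block or sparsity patterns appear in [9] and [3]. Dickinson and de Zeeuw [8] obtain large families of extreme copositive matrices from graphs. These works construct particular cuts, whereas we ask what all graph cuts achieve together.

Baek and Vargas [2] recently proved the conjecture of de Klerk and Pasechnik, by placing (1) in level $\omega(\mathcal H)-1$ of a sum-of-squares hierarchy. This extends the dominance result [5, Theorem 3.1] to all clique numbers. It does not limit cuts of unbounded clique number, since the hierarchy exhausts the interior of $\mathcal C^n$.

The number $\tau^*$ is known from spectral graph theory. We use the following result.

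**Theorem 3.1 (Jiang and Polyanskii [13])** *If $0<\tau<\tau^*$, there is a finite list of graphs such that a graph has least eigenvalue at least $-\tau$ if and only if it contains no member of the list as an induced subgraph.*

They also show that no such list exists for $\tau\ge\tau^*$, and that every number at most $-\tau^*$ is a limit point of least eigenvalues. We need to approximate a whole matrix instead of one eigenvalue. The scalar step, Lemma 5.1, adapts Shearer's caterpillars [15] and the paths with attached cliques of [13]. Attaching large cliques in order to shift a diagonal entry goes back to Hoffman [12]. Section 6 uses Füredi's stability argument [10].

## 4 Below the threshold

For $\tau<\tau^*$, no cut can separate a Gram matrix of vectors that point in nearly the same direction, however large their dimension.

**Theorem 4.1** *Let $0<\tau<\tau^*$. There is an $\varepsilon\in(0,1)$, depending only on τ, such that every $X\in\mathcal P^n$ with*
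$$X_{ij}\ge(1-\varepsilon)\sqrt{X_{ii}X_{jj}}\quad\text{for all }i,j \tag{3}$$
*satisfies $X\bullet K\ge0$ for all τ-cuts $K$. Moreover, $\mathcal T^n_\tau\ne\mathcal C^n$ for all sufficiently large $n$.*

**Proof.** For each graph $\mathcal F$ in the list of Theorem 3.1, the matrix $B_{\mathcal F}$ has a negative eigenvalue. The list is finite, so we can choose $\varepsilon$ such that this remains true after any symmetric change of the off-diagonal entries by at most $\varepsilon$.

Let $X$ be the Gram matrix of $a_1,\dots,a_n$. By (3) and the triangle inequality, any two vectors $y,y'$ in the cone generated by the $a_i$ satisfy $\langle y,y'\rangle\ge(1-\varepsilon)\|y\|\|y'\|$. Given a cut $P^\top CP$, put $B=B_{\mathcal G}$ and $y_v=\sum_iP_{vi}a_i$. We must prove
$$\Big\|\sum_vd_vy_v\Big\|^2\le\kappa\sum_{u,v}B_{uv}\langle y_u,y_v\rangle . \tag{4}$$
We may assume $\sum_v d_vy_v\neq0$. Let $c$ be the unit vector in this direction, and write $y_v=\|y_v\|b_v$ with unit vectors $b_v$ in the cone. Define
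$$F(x)=\sum_{u,v}B_{uv}\langle b_u,b_v\rangle x_ux_v-2\sum_vd_v\langle b_v,c\rangle x_v .$$
It suffices to show $F\ge-\kappa$ on $\mathbb R^V_+$. Indeed, minimizing along the ray through $(\|y_v\|)_v$ then gives (4).

The quadratic part of $F$ has nonnegative coefficients and positive diagonal, so $F$ has a minimizer $x$ on $\mathbb R^V_+$. Let $S$ be its support. The second-order condition says that $[B_{uv}\langle b_u,b_v\rangle]_{u,v\in S}$ is psd. By the choice of $\varepsilon$, the graph $\mathcal G[S]$ contains no member of the list. Hence the principal submatrix $B_S$ is psd.

Let $z$ maximize $2d_S^\top z-z^\top B_Sz$ over $\mathbb R^S_+$. The first-order conditions give $B_Sz\ge d_S$ and $z^\top B_Sz=d_S^\top z\le\kappa$. Since $\langle b_v,c\rangle\ge0$,
$$0\le\sum_{u,v\in S}B_{uv}\langle x_ub_u-z_uc,\ x_vb_v-z_vc\rangle\le F(x)+\kappa .$$
This proves the first assertion.

For the second, choose $\eta>0$ with $(1-\eta^2)/(1+\eta^2)\ge1-\varepsilon$, and an integer $D>4/\eta^2$. For all large $n$ there are unit vectors $s_1,\dots,s_n\in\mathbb R^D$ such that $\min_i\langle\beta,s_i\rangle\le-\|\beta\|/2$ for every $\beta$. Let $Z$ have rows $(1,\eta s_i^\top)$. Then $X=ZZ^\top$ satisfies (3), so it lies in the dual of $\mathcal T^n_\tau$. Also
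$$Z\binom{t}{\beta}\ge0\quad\Longrightarrow\quad t\ge\eta\|\beta\|/2 .$$
In particular $Z$ has full column rank.

Suppose $X$ were completely positive. Its nonnegative factors would lie in the range of $Z$, and so have the form $Z\binom{t_j}{\beta_j}$ with $\sum_j\binom{t_j}{\beta_j}\binom{t_j}{\beta_j}^{\!\top}=I$. Then
$$1=\sum_jt_j^2\ge\frac{\eta^2}4\sum_j\|\beta_j\|^2=\frac{\eta^2D}4>1,$$
a contradiction. □

The gap left by these cuts can be unbounded. Consider $\max\{s^\top Ws:s\in[-1,1]^n\}$, written in the nonnegative variables $1\pm s_i$. Its relaxation maximizes $\sum W_{ij}\langle v_i,v_j\rangle$ over nonnegative Gram matrices of vectors $a_0\pm v_i$ with $\|a_0\|=1$. All choices with $v_i\perp a_0$ and $\|v_i\|=\eta$ satisfy (3). So, with all τ-cuts imposed, the bound is still at least $\eta^2$ times the usual semidefinite bound over unit vectors. For suitable $W$ with zero diagonal, the latter exceeds the optimum by a factor $\Omega(\log n)$ [1].

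## 5 Above the threshold

Throughout this section $\tau>\tau^*$. Write
$$\tau=q+1/q\quad(0<q<1),\qquad r=\tau-2=(1-q)^2/q .$$
We will show that Schur complements of the matrices $B_{\mathcal G}$ approximate every symmetric matrix, up to a positive factor.

### 5.1 Adjusting a diagonal entry

A *load* is a graph $\mathcal F$ with $B_{\mathcal F}\succ O$, together with a vertex subset $U$. Its *value* is $\ell=\mathbf 1_U^\top B_{\mathcal F}^{-1}\mathbf 1_U$. If a new vertex is joined to $U$, eliminating $\mathcal F$ changes its diagonal entry from $\tau$ to $\tau-\ell$. Let $\Lambda$ be the closure of the set of values.

**Lemma 5.1** *If $\tau>\tau^*$, then $[1,\infty)\subseteq\Lambda$.*

**Proof.** Clearly $0\in\Lambda$. If $\ell,\ell'\in\Lambda$, then $\Lambda$ also contains
$$\ell+\ell',\qquad \varphi(\ell)=\frac1{\tau-\ell}\ \ (\text{if }\ell<\tau),\qquad \ell*\ell'=\frac{\ell+\ell'-2\ell\ell'}{1-\ell\ell'}\ \ (\text{if }\ell\ell'<1). \tag{5}$$
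For the first, take the disjoint union, with subset $U\cup U'$. For the second, join a new vertex to $U$ and let it be the new subset. For the third, add all edges between $U$ and $U'$ to the disjoint union, again with subset $U\cup U'$. Taking Schur complements shows that the stated conditions ensure positive definiteness. In the third case, the solution of $By=\mathbf 1_{U\cup U'}$ satisfies $y(U)=\ell(1-y(U'))$ and $y(U')=\ell'(1-y(U))$, which gives the value. All three rules pass to the closure by continuity. In particular $\Lambda$ contains all nonnegative integer multiples of $1/\tau$.

*Case 1: $\tau\ge5/2$, that is, $q\le1/2$.* Put $\Delta=\sup_{a\ge q}\operatorname{dist}(a,\Lambda\cap[0,a])$, which is finite. Every $a\ge q$ equals $j/\tau+g$ with an integer $j\ge0$ and $q\le g<q+1/\tau\le0.9$. Now $g=\varphi(a')$ for $a'=\tau-1/g\ge q$, and $0<\varphi'\le g^2\le0.81$ on $[0,a']$. Hence $\Delta\le0.81\Delta$, so $\Delta=0$.

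*Case 2: $\tau^*<\tau<5/2$, so $q>1/2$.* We treat the values below and above 1 separately, by putting
$$H=\Big\{\frac{\ell}{1-\ell}:\ell\in\Lambda,\ \ell<1\Big\},\qquad K=\Big\{\frac1{\ell-1}:\ell\in\Lambda,\ \ell>1\Big\},\qquad \psi(h)=\frac{1+h}{1+r+rh}.$$
These sets are closed in $[0,\infty)$ and $(0,\infty)$, respectively. The rules for $*$ and $\varphi$ give:

- (a) $H$ contains $0$ and $1/(1+r)$, is closed under addition, and satisfies $\psi(H)\subseteq H$;
- (b) if $k\in K$, $h\in H$ and $h<k$, then $k-h\in K$;
- (c) if $k>0$ and $\psi(k)\in K$, then $k\in K$.

On $[0,\infty)$ the function $\psi$ increases to $1/r$ and has derivative at most $(1+r)^{-2}$. Its fixed point is $h_0=q/(1-q)$.

*We first show $[h_0,\infty)\subseteq H$.* The image $\psi([h_0,\infty))=[h_0,1/r)$ has length $q^2/(1-q)^2>1$. So every $a\ge h_0$ equals $j/(1+r)+\psi(a')$ with an integer $j\ge0$ and $a'\ge h_0$. By (a), the finite number $\Delta=\sup_{a\ge h_0}\operatorname{dist}(a,H)$ satisfies $\Delta\le(1+r)^{-2}\Delta$, and so it vanishes. It follows that $[q,1]\subseteq\Lambda$.

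*Next, $K$ contains a number larger than $h_0$.* This means that $\Lambda$ meets $(1,1/q)$. Consider
$$\ell_0=\varphi(0)+\varphi(\varphi(0))=\frac1\tau+\frac{\tau}{\tau^2-1}\in\Lambda .$$
With $p=q^{-2}$, the inequality $\ell_0<1/q$ reads
$$\frac1{p+1}+\frac{p+1}{p^2+p+1}<1,\qquad\text{that is,}\qquad p^3>p+1 .$$
This is exactly the assumption $\tau>\tau^*$. If $\tau\le2.2$, then also $\ell_0>1$, as required. If $\tau>2.2$, then $1/q-q=\sqrt{\tau^2-4}>1/\tau$, so the interval $[q+1/\tau,1+1/\tau]\subseteq\Lambda$ meets $(1,1/q)$.

*Finally, $K$ is unbounded.* Otherwise let $k=\max K>h_0$. By (c), $K$ misses the interval $J=(\psi(k),1/r)$. As $\psi(k)<k$, this forces $k\ge1/r$. If $k\ge1/r+h_0$, then (b) and $[h_0,\infty)\subseteq H$ give $J\subseteq K$, a contradiction. If $k<1/r+h_0$, the length of $J$ is
$$\frac1{r(1+r+rk)}>\frac1{r(2+r+rh_0)}=\frac1{r+r/q}>\frac1{1+r}.$$
Then $J$ contains $k-j/(1+r)$ for some integer $j\ge0$, contradicting (a) and (b).

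So $K$ is unbounded. Subtracting elements of $[h_0,\infty)$ gives $K=(0,\infty)$, and the lemma follows. □

### 5.2 Prescribing a whole matrix

**Lemma 5.2** *Let $\tau>\tau^*$ and let $Q$ be symmetric of order $n$. There are $\eta>0$ and graphs $\mathcal G_m$, each with a vertex partition $T\cup Y$ where $|T|=n$, such that the following holds for $B=B_{\mathcal G_m}$. Every vertex of $T$ has a neighbour in $Y$, the block $B_{YY}$ is positive definite, and the Schur complements*
$$S_m=B_{TT}-B_{TY}B_{YY}^{-1}B_{YT}$$
*satisfy $mS_m\to\eta Q$.*

**Proof.** Let $\mathcal R$ be a graph consisting of $n$ *hubs*, some pendant edges at the hubs, and some internally disjoint paths of length two or three between distinct hubs. Let $N$ be its vertex–edge incidence matrix. Its line graph $\mathcal L$ has $B_{\mathcal L}=rI+N^\top N\succ O$.

Let $Y$ consist of $\mathcal L$ and $n$ disjoint copies of a load of value $\ell>0$. Let $T$ be a stable set of $n$ new vertices. Join the $i$-th of them to the subset $U$ of the $i$-th load, and to those vertices of $\mathcal L$ which are edges at hub $i$. Put $M=I+NN^\top/r$. Since $M^{-1}=I-N(rI+N^\top N)^{-1}N^\top$, the Schur complement onto $T$ is
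$$S=(\tau-1-\ell)I+Z, \tag{6}$$
where $Z$ is the principal submatrix of $M^{-1}$ indexed by the hubs.

Now $Z^{-1}$ is the Schur complement of $M$ onto the hubs. It equals $I$ plus one term for each pendant edge and each path. A pendant edge at $i$ adds $1/(1+r)$ to the entry $(i,i)$. A path between $i$ and $j$ adds a constant, depending only on $r$ and its length, to the entries $(i,i)$ and $(j,j)$. To the entries $(i,j)$ and $(j,i)$ it adds
$$-\frac1{r\tau}\quad\text{(length two)},\qquad +\frac1{r(\tau^2-1)}\quad\text{(length three)}.$$

Put $W=(I+\eta Q)^{-1}$ with $\eta>0$ small. Choose the numbers of paths so that the off-diagonal entries of $Z^{-1}$ equal those of $mW$ up to $O(1)$. The paths contribute $O(\eta m)$ to the diagonal. For small $\eta$ we can therefore add pendant edges to obtain $Z^{-1}=mW+O(1)$. Then $mZ\to I+\eta Q$.

By Lemma 5.1 there are loads with values $\ell=\tau-1+1/m+o(1/m)$. Now (6) gives $mS_m\to\eta Q$. □

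**Theorem 5.3** *Let $\tau>\tau^*$. For every strictly copositive $Q$ there is a single τ-cut $K$ with $Q-K\succ O$. In particular $\mathcal T^n_\tau=\mathcal C^n$ for all $n$.*

**Proof.** Choose $\delta>0$ such that $Q-\delta I$ is strictly copositive, and apply Lemma 5.2 to this matrix. For large $m$, the matrix $S=S_m$ is copositive and $Q-(m/\eta)S\succ O$. It remains to show that $S$ is a τ-cut.

Put $w=\mathbf 1_Y$ and $d=Bw$, a positive vector. For $x\ge0$,
$$w^\top Bw-(2d^\top x-x^\top Bx)=(x-w)^\top B(x-w)\ge x_T^\top Sx_T\ge0 ,$$
and the left side vanishes at $x=w$. Hence $\kappa=w^\top Bw$, and the matrix $C$ of (2) satisfies $Cw=0$. Let
$$P_0=\begin{bmatrix}I\\-B_{YY}^{-1}B_{YT}\end{bmatrix},\qquad P=P_0+t\,w\mathbf 1^\top,$$
with $t$ so large that $P\ge O$. The rows of $BP_0$ indexed by $Y$ vanish, so $d^\top P_0=0$. Therefore
$$P^\top CP=P_0^\top CP_0=P_0^\top BP_0=S. \qquad\square$$

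### 5.3 Removing the weights

Weights can be simulated by large cliques, at the price of one unit on the diagonal.

**Theorem 5.4** *If $\tau>\tau^*+1$, the cut in Theorem 5.3 can be chosen unweighted.*

**Proof.** Let $C'=B'-dd^\top/\kappa'$ be as in (2), for a graph $\mathcal G$ and the parameter $\tau-1$. We construct unweighted τ-cuts $K_m$ with $K_m\preceq C'+o(1)I$. The assertion then follows from Theorem 5.3 for $\tau-1$, by replacing $P^\top C'P$ with $P^\top K_mP$.

For each vertex $v$ add a new clique of order $m_v=\lceil m/d_v\rceil$, completely joined to $v$. Let $\hat B,\hat\kappa,\hat C$ be the unweighted data (2) of the resulting graph, with parameter $\tau$. Put
$$\delta=\frac{\tau-1}m,\qquad \varepsilon_v=\frac{\tau-1}{m_v+\tau-1},\qquad\kappa_0=\sum_v(1-\varepsilon_v).$$
Then $\varepsilon_v\le\delta d_v$ and $\varepsilon_v/\delta\to d_v$.

Let $t$ be real, and let $z$ be a real vector whose restriction to $\mathcal G$ is $\delta x$. Minimizing over the entries on the new cliques gives
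$$z^\top\hat Bz-2t\mathbf 1^\top z+\kappa_0t^2\ \ge\ \delta^2g_m(x,t),\qquad g_m(x,t)=x^\top(B'+\operatorname{Diag}\varepsilon)x-\frac{2t}\delta\varepsilon^\top x . \tag{7}$$
Equality holds when the mass $(1-\varepsilon_v)(t-\delta x_v)$ is spread evenly over the clique at $v$, for every $v$. For $x\ge0$ we have $g_m(x,1)\ge-\kappa'$. Hence $\hat\kappa\le\kappa_0+\delta^2\kappa'$.

Now take $t=d^\top x/\kappa'$, and let $z=\hat Px$ be the vector giving equality in (7). Since $d$ is positive, $\hat P\ge O$ for large $m$. For all real $x$,
$$z^\top\hat Cz\le z^\top\hat Bz-2t\mathbf 1^\top z+\hat\kappa t^2\le\delta^2\big(g_m(x,t)+\kappa't^2\big).$$
The quadratic form in parentheses converges to $x^\top C'x$. So $K_m=\delta^{-2}\hat P^\top\hat C\hat P$ is as required. □

**Corollary 5.5** *Suppose that the program $\max\{F\bullet X:\mathcal A(X)=b,\ X\text{ completely positive}\}$ is feasible, with value $v$, and that $\mathcal A^*y-F$ is strictly copositive for some $y$. If $\tau>\tau^*$ and $\varepsilon>0$, there is a τ-cut $K$ such that*
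$$v\le\sup\{F\bullet X:\ \mathcal A(X)=b,\ K\bullet X\ge0,\ X\in\mathcal P^n\cap\mathcal N^n\}\le v+\varepsilon .$$
*If $\tau>\tau^*+1$, then $K$ can be chosen unweighted.*

**Proof.** By conic duality there is a $y$ with $b^\top y\le v+\varepsilon$ and $Q=\mathcal A^*y-F$ strictly copositive. Take a cut $K\preceq Q$ from Theorem 5.3 or 5.4. Every feasible $X$ of the relaxation satisfies $b^\top y-F\bullet X=Q\bullet X\ge K\bullet X\ge0$. The first inequality holds because $K$ is copositive. □

## 6 Clique cuts fail in order five

Theorem 4.1 needs large $n$. For the original cuts we now determine the exact order at which completeness is lost.

Take indices modulo 5, and let $\psi_1,\dots,\psi_5>0$ have sum less than $\pi$. The symmetric matrix $T$ with
$$T_{aa}=1,\qquad T_{a,a+1}=-\cos\psi_a,\qquad T_{a-1,a+1}=\cos(\psi_{a-1}+\psi_a)$$
is copositive [11]. It is called a *Hildebrand matrix*.

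**Theorem 6.1** *No Hildebrand matrix lies in the closed convex cone generated by $\mathcal P^5+\mathcal N^5$ and the clique cuts of order five. Consequently, $\mathcal P^n+\mathcal N^n$ and the clique cuts generate $\mathcal C^n$ as a closed convex cone if and only if $n\le4$.*

We write $u\simeq v$ if $u$ and $v$ are equal or adjacent, and $N[S]$ for the closed neighbourhood of $S$. Given a vertex partition, call an ordered pair of distinct vertices *wrong* if they are adjacent and in different classes, or nonadjacent and in the same class. The following lemma is a weighted form of the argument in [10].

**Lemma 6.2** *Let $k=\alpha(\mathcal G)$, $x\in\mathbb R^V_+$ and $t\in\mathbb R$. There is a partition of $V$ into classes $V_1,\dots,V_k$, possibly empty, with*
$$\sum_l(x(V_l)-t)^2+\frac13\sum_{\text{wrong}}x_ux_v\le\sum_{u\simeq v}x_ux_v-2t\,x(V)+kt^2 .$$

**Proof.** Repeatedly choose $v$ minimizing $x(N[v])$ in the remaining graph, and remove $U=N[v]$ as a class. The chosen vertices form a stable set, so there are at most $k$ classes. At each step $\sum_{u\in U}x_ux(N[u])\ge x(U)^2$. So the edges leaving $U$ weigh at least as much as the ordered nonadjacent pairs in $U$.

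Let $a$ and $a'$ be the total weights of the adjacent and the nonadjacent wrong pairs. Then $a\ge2a'$. The right side equals $\sum_l(x(V_l)-t)^2+a-a'$, and $a-a'\ge(a+a')/3$. □

**Proof of Theorem 6.1.** The vectors
$$z_a=\sin\psi_a\,e_{a-1}+\sin(\psi_{a-1}+\psi_a)\,e_a+\sin\psi_{a-1}\,e_{a+1}$$
satisfy $z_a^\top Tz_a=0$. They are linearly independent. Indeed, let $x$ be orthogonal to all of them, and extend it periodically to $\mathbb Z$. The resulting three-term recurrence gives $(-1)^ax_a=\operatorname{Re}(\zeta e^{i\phi_a})$ for some $\zeta\in\mathbb C$, where $\phi_{a+1}-\phi_a=\psi_a$. Periodicity gives $\zeta(1+e^{i\sum\psi_a})=0$, so $\zeta=0$.

Thus $X_0=\sum_az_az_a^\top$ is positive definite, has positive entries, and satisfies $X_0\bullet T=0$. We will show that all matrices near $X_0$ satisfy all clique cuts. Then $X_0-\varepsilon T$ separates $T$ from the cone. The second assertion follows by taking principal submatrices, and from [7].

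Suppose instead that each member of a sequence $X\to X_0$ violates a clique cut. All asymptotic notation refers to this sequence.

*Step 1: a minimal violated cut.* Replace each vertex $v$ by five pairwise adjacent copies with the neighbours of $v$. Give the $i$-th copy *type* $i$ and weight $P_{vi}$. This preserves $\alpha$. Writing $t(v)$ for types and $w_v$ for weights, the cut becomes
$$R-bb^\top/\alpha(\mathcal G),\qquad R=\sum_{u\simeq v}w_uw_v\,e_{t(u)}e_{t(v)}^\top,\qquad b=\sum_vw_ve_{t(v)} .$$
Moving weight between adjacent vertices of equal type fixes $b$ and changes $X\bullet R$ affinely. So one of the two can be deleted, and the cut stays violated. Hence we may assume that each type is a stable set.

Fix $c=b/\alpha(\mathcal G)$, with the weights scaled so that $\mathbf 1^\top c=1$. For any typed and weighted graph $\mathcal F$, with its own $R$ and $b$, define
$$M(\mathcal F)=R-cb^\top-bc^\top+\alpha(\mathcal F)cc^\top .$$
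This is a clique cut plus a psd matrix, so it is copositive. It is also additive over components.

We have $X\bullet M(\mathcal G)<0$. Replace $\mathcal G$ by a smallest induced subgraph on which this holds for some nonnegative weights, and let $w$ minimize $X\bullet M(\mathcal G)$. Then all weights are positive, and
$$\sum_{u\simeq v}X_{t(u)t(v)}w_u=(Xc)_{t(v)}\qquad\text{for all }v. \tag{8}$$
Put $\gamma=c^\top Xc$. Let $e(U,U')$ be the sum of $X_{t(u)t(v)}w_uw_v$ over $u\in U$, $v\in U'$ with $u\simeq v$, and let $e(U)=e(U,U)$. By (8), deleting $U$ changes $X\bullet M$ by $e(U)-\gamma(\alpha(\mathcal G)-\alpha(\mathcal G-U))$. Minimality therefore gives
$$e(N[S])>\gamma|S|\qquad\text{for every nonempty stable set }S. \tag{9}$$

Let $K$ be a clique and $x=\sum_{v\in K}w_ve_{t(v)}$. By (8),
$$0\le(x-c)^\top X(x-c)=\gamma-e(K)-2e(K,V\setminus K).$$
Combining this with (9) for $S=\{v\}$ yields
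$$2e(K,V\setminus N[v])<e(N[v]\setminus K)\qquad\text{for all }v\in K. \tag{10}$$

Let $k=\alpha(\mathcal G)$. Then $|V|\le5k$, and $w(N[v])=O(1)$ by (8). Hence $M(\mathcal G)=O(k)$, and $0\le X_0\bullet M(\mathcal G)\le(X_0-X)\bullet M(\mathcal G)=o(k)$.

*Step 2: cleaning.* Call $\{a-1,a,a+1\}$ the $a$-th *window*. Apply Lemma 6.2 with $x_v=(z_a)_{t(v)}w_v$ and $t=z_a^\top c$. Its right side is $z_a^\top M(\mathcal G)z_a=o(k)$. Call a pair *bad* if, for some $a$, both types lie in the $a$-th window and the pair is wrong for the $a$-th partition. Then $\sum_{\text{bad}}w_uw_v\le\delta^3k$ for some positive $\delta\to0$.

Delete all vertices of weight less than $\delta$, and then both ends of each of the at most $\delta k$ remaining bad pairs. The deleted weight is $O(\delta k)$. In the remaining graph $\mathcal G'$, each window induces a disjoint union of cliques. Moreover
$$M(\mathcal G)=M(\mathcal G')+(k-\alpha(\mathcal G'))cc^\top+o(k).$$
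Both main terms on the right have nonnegative product with $X_0$. So $k-\alpha(\mathcal G')=o(k)$ and $X_0\bullet M(\mathcal G')=o(k)$.

*Step 3: $M(\mathcal G)=o(k)$.* It suffices to prove, uniformly over the components $\mathcal L$ of $\mathcal G'$, that
$$\|M(\mathcal L)\|=O(X_0\bullet M(\mathcal L)). \tag{11}$$
Direct each edge so that the type increases by 1 or 2, and call this increase its length. No window contains an induced path on three vertices. This has the following consequences.

- Each vertex has at most one neighbour of each type.
- Sending each vertex along its shorter outgoing edge, if it has one, defines an injective partial map.
- The edges are exactly the steps of this map and the concatenations of two consecutive steps of length 1.

So the vertices of $\mathcal L$ occupy integer positions on a line, or on a circle of length $5m$. Positions agree with types modulo 5, consecutive vertices have distance 1 or 2, and two vertices are adjacent exactly when their distance is at most 2. There are three cases.

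(i) On a line, or if $m=1$, the component can be partitioned into $\alpha(\mathcal L)$ cliques. Then $M(\mathcal L)\in\mathcal P^5+\mathcal N^5$. As $X_0$ is interior to $\mathcal P^5\cap\mathcal N^5$, (11) follows.

(ii) If $m=2$ and all steps have length 2, then $\mathcal L$ is a 5-cycle. Here $M(\mathcal L)$ is a psd matrix plus $\frac12DHD$. The matrix $D=\operatorname{Diag}(d_1,\dots,d_5)$ holds the weights, and $H$ has entries $-1$ at cyclically consecutive indices and $1$ elsewhere. We have
$$z_a^\top DHDz_a=\big(d_{a-1}\sin\psi_a-d_a\sin(\psi_{a-1}+\psi_a)+d_{a+1}\sin\psi_{a-1}\big)^2 .$$
Divide the $a$-th bracket by $\sin\psi_{a-1}\sin\psi_a$ and sum over $a$. The result is $\sum_a(d_a+d_{a+1})(1-\cos\psi_a)/\sin\psi_a$, which is positive for every nonzero $d\ge0$. So $X_0\bullet DHD>0$ for such $d$, and (11) follows by compactness and homogeneity.

(iii) In all other cases, $\alpha(\mathcal L)-m\ge m/6$. For $m\ge3$, greedy jumps of length 3 or 4 give a stable set of size at least $m+\lfloor(m+1)/4\rfloor$. For $m=2$ some step has length 1, so two vertices have distance exactly 3, and one more jump gives a stable set of size 3. Each window induces exactly $m$ cliques, so
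$$z_a^\top M(\mathcal L)z_a\ge(\alpha(\mathcal L)-m)(z_a^\top c)^2 .$$
Summing over $a$ and using $M(\mathcal L)=O(m)$ proves (11).

*Step 4: contradiction.* Pass to a subsequence with $c\to c^*$. Each type is stable, so
$$\sum_v(w_v-c_{t(v)})^2\le\operatorname{trace}M(\mathcal G)=o(k).$$
Apply Lemma 6.2 with $x=w$ and $t=1$. Its right side is $\mathbf 1^\top M(\mathcal G)\mathbf 1=o(k)$. Averaging over the $k$ classes gives a class $W$ with
$$(w(W)-1)^2+\sum_{\text{wrong},\ u\in W}w_uw_v+\sum_{v\in W}(w_v-c_{t(v)})^2=o(1).$$

Distinct vertices of equal type in $W$ form a wrong pair. Hence a type with $c_i^*=0$ has total weight $o(1)$ in $W$, and a type with $c^*_i>0$ occurs at most once in $W$. Since $w(W)\to1$, each type of the second kind occurs exactly once. The set $Y$ of these vertices is a clique. Its weights converge to the positive entries of $c^*$, and $w(N[v]\setminus Y)=o(1)$ for $v\in Y$.

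Let $K=\{u:Y\subseteq N[u]\}$, which contains $Y$. By (8), $w(N[u]\setminus Y)=o(1)$ uniformly for $u\in K$. Two nonadjacent vertices $u,u'\in K$ would give $e(N[\{u,u'\}])=\gamma+o(1)$, contrary to (9). So $K$ is a clique.

Put $U=N[Y]\setminus K$, so that $w(U)=o(1)$. Every vertex of $U$ has both a neighbour and a non-neighbour in $Y$. Summing (10) over $v\in Y$ therefore gives
$$\beta\,w(U)<\beta'\,w(U)^2$$
with fixed constants $\beta,\beta'>0$. This is impossible when $w(U)$ is zero or small. □

## 7 Conclusion and outlook

Clique cuts cannot replace the copositive cone, even with graphs of arbitrary order and only five variables. Cuts from weighted graphs can, as soon as the diagonal entry exceeds $\tau^*$. Below $\tau^*$, semidefiniteness of $\tau I+A_{\mathcal G}$ is decided by subgraphs of bounded order, and this limits the cuts. Above $\tau^*$, the Schur complements of these matrices approximate every symmetric matrix up to scale.

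These results concern the existence of cuts. The construction in Section 5 starts from a copositive matrix, so it is not a separation algorithm. Two cases remain open: weighted cuts at $\tau=\tau^*$, and unweighted cuts for $\tau^*\le\tau\le\tau^*+1$.
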